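# Evolving Recurrent Neural Networks Decide P/poly in Polynomial Time Exactly When Two Cycles Meet

Claude

*Autonomous unpublished manuscript*

***Abstract*— Saturated-linear recurrent networks with bounded time-dependent weights are known to decide P/poly in polynomial time, and every language in exponential time. We determine the wirings for which the first result holds. Fix the directed graph of connections among the $N$ hidden neurons, and let all weights evolve, including those of the inputs and outputs. If two distinct cycles of the graph share a vertex, then bounded rational weights suffice to decide all of P/poly in polynomial time. Otherwise, one fixed regular language requires time $2^{\Omega(n^{\varepsilon})}$, where $\varepsilon=3^{-N}$, even with unbounded real weights. This lower bound is unconditional. Hence two hidden neurons with three synapses among them are necessary and sufficient. Some wirings of the second kind still decide every language in exponential time.**

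## I. Introduction

The power of a recurrent network depends on its weights and on its wiring. The role of the weights is well understood. Static rational weights give the power of Turing machines [1], and static real weights give **P/poly** in polynomial time [2]. Cabessa and Siegelmann showed that evolving weights, rational or real, also give **P/poly** [3]. Their networks contain a complete neural simulator of a Turing machine. We ask how much of this wiring can be removed if every remaining weight may evolve.

We prove a dichotomy. As soon as two cycles of hidden neurons meet, the wiring supports all of **P/poly** in polynomial time. If no two cycles meet, the wiring cannot decide the word problem of the alternating group $A_5$ in polynomial time, although this language is regular. The lower bound holds for any fixed number of neurons. It allows exact real arithmetic, arbitrary weights at each step, and computation after the input has ended.

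Earlier refinements of the theory concern the Kolmogorov complexity of the weights [4] or the number of analog neurons in a static network [5]. The usefulness of short cycles has been observed experimentally [6]. The closest lower bounds concern *cascades*, whose only cycles are self-loops. Static cascades that must answer as soon as the input ends miss some regular languages [7], [8]. Linear state-space layers have related limitations on group word problems. These have been proved for logarithmic precision assuming $\mathbf{TC}^0\ne\mathbf{NC}^1$ [9], for finite precision [10], and for readouts that are continuous on the closure of the reachable states [11].

Those results do not cover the evolving model. Indeed, we show that an evolving cascade of three hidden neurons decides *every* language when given enough time. The obstruction must therefore be a bound on running time.

## II. Evolving Recurrent Neural Networks

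We use the model of [3]. An *evolving recurrent neural network* (Ev-RNN) has finitely many neurons, all with initial activation $0$. *Step $t$* is the update

$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}(t)x_j(t)+b_i(t)u_d(t)+b_i'(t)u_v(t)+c_i(t)\Big),$$

where $\sigma(x)=\min(1,\max(0,x))$. The weights depend on $t$, but not on the input or its length. The network is *bounded* if all weights stay in one bounded interval, as is assumed in [3]. We write Ev-RNN[$\mathbb Q$] for a bounded network with rational weights. Our lower bounds do not assume boundedness.

A nonempty binary word $u=u_0\cdots u_{n-1}$ is presented by setting $(u_d(t),u_v(t))=(u_t,1)$ for $t<n$, and $(0,0)$ afterwards. Two neurons $y_d,y_v$ are outputs, and the others are *hidden*. The network *decides $L$ in time $T$* if, on each input $u$, the pair $(y_d,y_v)$ equals $(\chi_L(u),1)$ at one time not exceeding $T(|u|)$, and equals $(0,0)$ at all other times. Here $\chi_L$ is the characteristic function of $L$.

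*Theorem 1 ([3]):* (a) Every language is decided in exponential time by an Ev-RNN[$\mathbb Q$].

(b) Bounded Ev-RNNs, with either rational or real weights, decide exactly **P/poly** in polynomial time.

Let $C_L(i)$ be the least size of a Boolean circuit of fan-in two for $L\cap\{0,1\}^i$, and put

$$s_L(n)=n+\sum_{i=1}^n C_L(i).$$

Then $s_L(n)=O(2^n)$ for every $L$, and $s_L$ is polynomially bounded exactly when $L\in$ **P/poly**.

## III. Linked and Unlinked Wirings

A *wiring* is a directed graph $H$ on $N\ge1$ vertices, with loops allowed and without parallel arcs. A network is *on $H$* if its hidden neurons are the vertices of $H$, and the weight from a hidden neuron $j$ to a hidden neuron $i$ is always zero unless $j\to i$ is an arc. Biases and connections involving inputs or outputs are unrestricted.

We call $H$ *linked* if two distinct simple directed cycles share a vertex, and *unlinked* otherwise. Loops count as cycles. The smallest linked wiring has the arcs $1\to1$, $1\to2$ and $2\to1$.

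We first put networks on unlinked wirings into a normal form. Write $\mathrm{clip}_{[\alpha,\beta]}(x)=\max(\alpha,\min(x,\beta))$ and $u(t)=(u_d(t),u_v(t))$.

*Lemma 1:* Let an Ev-RNN on an unlinked wiring answer all inputs of length $n$ by time $T$. There is a system with $z(0)=0$ and

$$z_i(t+1)=\mathrm{clip}_{[\alpha_{i,t},\beta_{i,t}]}\Big(z_i(t)+f_{i,t}\big(z_1(t),\dots,z_{i-1}(t),u(t)\big)\Big)\tag{1}$$

for $1\le i\le N$ and $t<T$, where $\alpha_{i,t}<\beta_{i,t}$ and each $f_{i,t}$ is affine, with the following property. For each $t$ there are two affine functions of $(z(t),u(t))$, called *readouts*, whose signs determine $y_d(t+1)$ and $y_v(t+1)$ on inputs of length $n$, up to and including the decision time.

*Proof:* The outputs vanish before the decision, so we may delete their outgoing connections.

A vertex with two outgoing arcs inside its strongly connected component lies on two distinct cycles. Hence each component is a cycle or a single vertex without a loop. Order the components topologically. In a cycle $v_0\to\dots\to v_{p-1}\to v_0$, let the $r$-th coordinate at time $t$ be the activation of $v_{(r+t)\bmod p}$. Each coordinate now depends only on its own previous value, on earlier components, and on the input.

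Let $a_i(t)$ be the coefficient of coordinate $i$ in its own update. Replace those $a_i(t)$ that vanish by small nonzero numbers. There are finitely many inputs and steps, so by continuity we can keep every output at distance less than $1/2$ from its former value. Dividing coordinate $i$ at time $t$ by $\prod_{s<t}a_i(s)$ gives (1). The readouts are the arguments of $\sigma$ in the two output neurons, minus $1/2$. □

From now on, the coordinates of (1) are also called neurons. Fix a neuron $i$ and an origin of time $\tau$. Let $F(t)$ be the sum of the values of $f_{i,s}$ for $\tau\le s\le t$, with $F(\tau-1)=0$. Put

$$\xi(t)=z_i(t)-F(t-1),\qquad \mathrm{lo}_t=\alpha_{i,t}-F(t),\qquad \mathrm{hi}_t=\beta_{i,t}-F(t).$$

Then

$$\xi(t+1)=\mathrm{clip}_{[\mathrm{lo}_t,\mathrm{hi}_t]}(\xi(t)).\tag{2}$$

This is the play operator of hysteresis theory [12]. The numbers $\mathrm{lo}_t$ and $\mathrm{hi}_t$ are the *walls*. They depend only on the input and on the neurons preceding $i$.

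The *mode* at step $t$ is *high* if $\xi(t)\ge\mathrm{hi}_t$, *low* if $\xi(t)\le\mathrm{lo}_t$, and *free* otherwise. By (2), $\xi$ either keeps its value or takes the value of a wall. So the modes from any time $t_0\ge\tau$ on are determined by the order relations among $\xi(t_0)$ and the walls of the steps $t\ge t_0$.

A family of $K$ affine functions divides $\mathbb R^D$ into *cells*, the nonempty sets on which each function has a prescribed sign $-$, $0$ or $+$. There are at most $\sum_{i\le D}2^i\binom Ki\le(2K+1)^D$ cells. Call a prefix *undecided* if it has both an accepted and a rejected extension of length $n$.

*Lemma 2:* In the setting of Lemma 1, fix $\tau<n$ and a word $u''$ of length $n-\tau$. There is a family of at most $(T+2)^C$ affine functions on $\mathbb R^N$, with $C$ depending only on $N$, such that for undecided prefixes $u'$ of length $\tau$, the answer on $u'u''$ depends only on the cell of $z(\tau)$.

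*Proof:* Regard $z(\tau)$ as a variable. Suppose that we have $K$ functions on whose cells $z_1(t),\dots,z_{i-1}(t)$ are affine in $z(\tau)$ for all $\tau\le t\le T$. For $i=1$, take $K=0$.

On each cell, $\xi(\tau)$ and the at most $2T$ walls of neuron $i$ are affine in $z(\tau)$. Add all their differences to the family, for every cell. This adds at most $(2K+1)^N(2T+1)^2$ functions. On each new cell the modes of neuron $i$ are constant, so every $z_i(t)$ is affine.

After $N$ such refinements, add the at most $2T$ readouts for each cell. The size of the family is polynomial in $T$. An undecided prefix produces no decision by time $\tau$, so the signs of these readouts determine the answer. □

## IV. The Computational Power of Linked and Unlinked Wirings

We begin with the construction for linked wirings. We then treat unlinked wirings in exponential time, and finally prove the lower bound for a regular language.

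The construction combines three known ideas: the gapped encodings of [1], the one-neuron residual maps of [13], and the evaluation of a circuit in the digits of a single number, as in [14].

*Proposition 1:* Let $H$ be linked. Every language $L$ is decided in time $O(s_L(n))$ by an Ev-RNN[$\mathbb Q$] on $H$ with weights in $[-32,32]$.

*Proof:* All weights not mentioned below are zero.

*The register.* Let $C_1,C_2$ be distinct cycles through a common vertex. The closed walks $C_1C_2$ and $C_2C_1$ from that vertex have the same length $\kappa$. They are distinct, since they trace different cycles before their first return. Write them as $v_0,\dots,v_\kappa$ and $v'_0,\dots,v'_\kappa$. There are indices $i$ and $j\ge i+2$ with $v_i=v'_i$, $v_j=v'_j$, and $v_s\ne v'_s$ for $i<s<j$.

The *register* $x$ at time $t$ is the activation of $v_{t\bmod\kappa}$. It is passed along the first walk with weights $1$. A *round* consists of $\kappa$ steps beginning at a multiple of $\kappa$. In a round, we can compute $\sigma(\gamma x-\theta)$ at $v'_{i+1}$, pass it along the second walk, and feed it to $v_j$ with weight $\beta$. The round then performs

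$$x\mapsto x+\beta\,\sigma(\gamma x-\theta),$$

provided that the result lies in $[0,1]$.

*Tapes.* A *tape* is a finite sum $q=\sum_{i\ge1}d_i8^{-i}$ with digits $d_i\in\{0,1,2\}$. Thus $0\le q\le 2/7$. At every step $t$, the input lines add $(u_v(t)+u_d(t))8^{-t-1}$ to the register. This builds the tape

$$q(u)=\sum_{t<|u|}(1+u_t)8^{-t-1}.$$

A tape $q$ is *parked* if $x=q$, and *active* if $x=1/2+q$. We use only the functions

$$\rho_0(x)=\sigma(8x-3),\quad \rho_1(x)=\sigma(32x-19),\quad \rho_2(x)=\sigma(32x-23),\quad \sigma(x-1/2).$$

All four vanish on $[0,2/7]$. So they affect neither a parked tape nor an input that is still being read. On an active tape, $\rho_e$ equals $1$ if the first digit is at least $e$, and $0$ otherwise.

*Moves.* Let $w_0,w_1,w_2$ be tapes. A *move* consists of four rounds, which add to $x$, in this order,

$$\frac{w_0}{8}\rho_0(x),\qquad \frac{w_1-w_0-1}{8}\rho_1(x),\qquad \frac{w_2-w_1-1}{8}\rho_1(x),\qquad 7\sigma(x-1/2).$$

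Suppose that the active tape is $(d+r)/8$, with first digit $d$ and remaining tape $r$. Since $r+w_e\le4/7<3/4$ for each $e$, the value of $\rho_1$ is the indicator of $d\ge1$ in the second round, and of $d=2$ in the third. After three rounds, $x=1/2+(r+w_d)/8$. The move therefore leaves the active tape $r+w_d$, provided that the digitwise sums are at most $2$. In other words, a move removes the first digit and adds to the later positions amounts that depend on this digit.

Moves evaluate circuits. Consider a circuit of $S$ binary NAND gates whose sources are the bits $[d_i\ge1]$ and $[d_i=2]$ of a tape of $t$ digits. After these $t$ positions, reserve one position per gate in topological order. After those, reserve positions for the result, each fed by two gates.

When an input digit is removed, add its two bits to the positions that they feed. When a gate position comes first, its digit is the sum of the gate's two inputs and so determines the gate's value. Add this value to the positions that the gate feeds. No digit ever exceeds $2$, and after $t+S$ moves only the result remains.

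*The schedule.* Stage $k$ begins at time $t_k$, with $t_0=\kappa$. Let $m_k$ be the largest $m\ge0$ with $s_L(m)\le t_k$. The stage has four parts.

1. The first step of one round adds $(1-u_v(t_k))/2$ to the register. This activates the tape exactly when $|u|\le t_k$.
2. Moves evaluate the following function of a tape of $t_k$ digits. If the tape is $q(u)$ with $1\le|u|\le m_k$, the result is the digit $1+\chi_L(u)$ followed by zeros. Otherwise it is the digit $0$ followed by the unchanged tape. This function has a circuit of size $O(t_k+s_L(m_k))=O(t_k)$.
3. At the first step of one further round, the outputs compute $y_v=\rho_1(x)$ and $y_d=\rho_2(x)$.
4. A move with $w_0=w_1=w_2=0$ removes the first digit. A last round adds $-\rho_0(x)/2$, which parks the tape.

Thus $2t_k\le t_{k+1}=O(t_k)$. An input of length $n$ is preserved, with no output, until the first stage with $t_k\ge s_L(n)$. It is answered in that stage, hence by time $O(s_L(n))$. Afterwards the tape is zero and causes no further output. □

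Part (a) of Theorem 1 does not need a linked wiring.

*Proposition 2:* Let $H$ have three vertices, a loop at each, and the arcs $1\to2$ and $1\to3$. Then $H$ is unlinked, and every language $L$ is decided in time $O(n2^n)$ by an Ev-RNN[$\mathbb Q$] on $H$.

*Proof:* Neuron $1$ builds and keeps $q(u)$ as above. List the nonempty words by increasing length, and give each word $w$ of length $m$ its own interval of $O(m)$ steps. Put $\epsilon=8^{-m-2}$. After waiting $m+1$ steps, set

$$x_2=\tfrac12+x_1-q(w)+\epsilon,\qquad x_3=\tfrac12+x_1-q(w)-\epsilon.$$

If $u=w$, then $x_1=q(w)$. Otherwise these two tapes differ within their first $m+1$ digits, so $|x_1-q(w)|\ge\frac57\,8^{-m-1}>2\epsilon$.

Using the loops, apply $x\mapsto\sigma(\frac12+8(x-\frac12))$ to neurons $2$ and $3$ for $m+2$ steps. Now $x_2-x_3$ equals $1$ if $u=w$, and $0$ otherwise. For one step, send this difference to $y_v$ with weight $1$ and to $y_d$ with weight $\chi_L(w)$. □

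Exponential time is unavoidable here, even for languages in **P**. Let $L_{\rm IP}$ consist of the words $ab$ with $|a|=|b|$ and $\sum_ia_ib_i$ odd.

*Proposition 3:* If an Ev-RNN on an unlinked wiring decides $L_{\rm IP}$ in time $T$, then $T(n)\ge2^{cn}$ for all large even $n$, where $c>0$ depends only on $N$.

*Proof:* Let $n=2m$. Take the union of the families of Lemma 2 for the $m$ suffixes of length $m$ that contain a single $1$. The nonzero prefixes of length $m$ are undecided, and any two are distinguished by one of these suffixes. They therefore lead to distinct cells, so $2^m-1\le(2m(T(n)+2)^C+1)^N$. □

This argument fails for a regular language, whose prefixes fall into finitely many classes. We will show instead that the states reached by different classes are too interleaved for a small family of affine functions to separate them.

Let $G=A_5$. This group has order $60$ and exponent $30$, it has no subgroup of order $30$, and each of its elements is a commutator. Fix a surjection $\{0,1\}^6\to G$. Write $\pi$ for the ordered product of a sequence of elements of $G$, or of the sequence encoded by a binary word. The regular language $L_{A_5}$ consists of the nonempty words $u$ of length divisible by $6$ with $\pi(u)=1$.

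A function on $G^\ell$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ letters. A *transversal* is a set $Y\subseteq G^\ell$ that contains exactly one word with each product. Given $\Phi:G^\ell\to\mathbb R^D$, an affine function $h$ *splits* $Y$ if the sign of $h\circ\Phi$ is not constant on $Y$.

The next lemma uses Barrington's commutator programs [15] and the method of Babai, Nisan and Szegedy [16], which Nisan applied to polynomial threshold functions [17]. Part (b) follows the idea of low crossing numbers in range searching [18].

*Lemma 3:* For all $d,D\ge1$ there is $\delta>0$ such that the following holds for all large $\ell$ and every $\Phi:G^\ell\to\mathbb R^D$ of degree at most $d$.

(a) For every family of $K\le2^{\delta\ell}$ affine functions, some transversal is split by none of them.

(b) There is a probability distribution on transversals under which each affine function splits with probability at most $2^{-\delta\ell/2}$.

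*Proof:* Put $p=d+1$. Implied constants depend only on $d$ and $D$.

*Step 1: a Boolean subfamily.* For each $\gamma\in G$ there is a word of length at most $4^p$, each of whose letters depends on one of $p$ bits, with product $\gamma$ if all the bits are $1$ and product $1$ otherwise. This follows by induction on the number of bits. Write $\gamma=[\alpha,\beta]$, and take the commutator of the word for $\alpha$ with the letter $\beta^b$, where $b$ is the new bit.

For each $\gamma$ in turn, concatenate $s=\lfloor\ell/(60\cdot4^p)\rfloor$ copies of this word on fresh bits $b_{\gamma,c,i}$, where $c\le s$ and $i\le p$. Pad with identities to obtain $y(b)\in G^\ell$. Then

$$\pi(y(b))=\prod_\gamma\gamma^{e_\gamma(b)},\qquad e_\gamma(b)=\sum_{c=1}^s\prod_{i=1}^pb_{\gamma,c,i}\bmod30.$$

Group the bits by the index $i$, so that $b$ ranges over a product $X_1\times\dots\times X_p$, which we give the uniform measure. The coordinates of $\Phi(y(b))$ are multilinear polynomials of degree at most $d$ in at most $\ell$ bits.

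*Step 2: large cylinder intersections contain every product.* A *cylinder intersection* is a set whose indicator is $\phi_1\cdots\phi_p$, where $\phi_i$ takes values in $\{0,1\}$ and does not depend on the coordinate in $X_i$.

For two points $b,b'$ and $\omega\in\{0,1\}^p$, let $b^\omega$ take its $i$-th coordinate from $b'$ if $\omega_i=1$, and from $b$ otherwise. For a cylinder intersection $Z$ and a complex function $f$, applying Cauchy–Schwarz $p$ times gives the standard inequality [16]

$$\big|\mathbb E\,1_Zf\big|^{2^p}\le\mathbb E_{b,b'}\prod_\omega\mathcal C^{|\omega|}f(b^\omega),\tag{3}$$

where $\mathcal C$ is complex conjugation.

Take $f(b)=\exp\big(2\pi\mathrm i\sum_\gamma\lambda_\gamma e_\gamma(b)/30\big)$ with $0\ne\lambda\in\mathbb Z_{30}^G$. The alternating sum of $e_\gamma$ over the points $b^\omega$ is $\sum_c\prod_i(b_{\gamma,c,i}-b'_{\gamma,c,i})$. These products are independent. Each equals $1$ or $-1$ with probability $2^{-p-1}$ apiece, and is otherwise $0$. So the right side of (3) equals

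$$\prod_\gamma\Big(1-2^{-p}\big(1-\cos(2\pi\lambda_\gamma/30)\big)\Big)^s=2^{-\Omega(\ell)}.$$

By Fourier inversion on $\mathbb Z_{30}^G$, there is $c_0>0$ such that $(e_\gamma)_\gamma$ takes every value on each cylinder intersection of density at least $2^{-c_0\ell}$. On such a set, $\pi(y(b))$ takes every value in $G$.

*Step 3: a large simplex inside a cell.* Enclose the image of $\Phi$ in a cube. The closures of the cells of the given family meet the cube in polytopes, which have at most $(K+2D)^D$ vertices altogether. By Carathéodory's theorem, each image point lies in a relatively open simplex spanned by at most $D+1$ vertices of the polytope of its cell. This simplex is contained in the cell. Indeed, an affine function that is nonnegative on a closed simplex and positive somewhere on it is positive on its whole relative interior.

Hence one such simplex $\Delta$ contains $\Phi(y(b))$ for a fraction $(K+2)^{-O(1)}$ of all $b$. It is defined by $D+1$ affine conditions, each of the form $h>0$ or $h=0$.

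For each of these $h$, replace $h(\Phi(y(b)))$ by an integer polynomial $P$ of degree at most $d$ with the same sign at every $b$. As for threshold gates [19], the coefficients can be bounded by $E!$, where $E\le(\ell+1)^d$ is the number of monomials. To see this, note that the conditions $P(b)\ge1$, $P(b)=0$ and $P(b)\le-1$ prescribed by the signs form a feasible linear system with entries $0,\pm1$. Take a basic solution and clear denominators by Cramer's rule.

The positive values of each $P$ are thus covered by $\ell^{O(1)}$ intervals of the form $[\mu,(1+2^{-p})\mu]$ with $\mu>0$. By the pigeonhole principle, there is a set $S$ of density

$$\epsilon\ge(K+2)^{-O(1)}\ell^{-O(1)}$$

that is mapped into $\Delta$, and on which each $P$ either vanishes or stays in one such interval.

*Step 4: extrapolation.* For fixed $b$, let

$$Z_b=\{b':\ b^\omega\in S\text{ for all }\omega\ne(1,\dots,1)\}.$$

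This is a cylinder intersection. Apply (3) with $f=1_S$ and with $Z$ the whole space. It shows that some $Z_b$ has density at least $\epsilon^{2^p}$.

Every monomial of $P$ misses one of the $p$ groups of bits, so $\sum_\omega(-1)^{|\omega|}P(b^\omega)=0$. For $b'\in Z_b$, this expresses $P(b')$ as a sum of $2^{p-1}$ values of $P$ on $S$, minus $2^{p-1}-1$ such values. If $P$ vanishes on $S$, then $P(b')=0$. Otherwise

$$P(b')\ge2^{p-1}\mu-(2^{p-1}-1)(1+2^{-p})\mu>0.$$

So all of $Z_b$ is mapped into $\Delta$, and hence into one cell. For small $\delta$ and large $\ell$ we have $\epsilon^{2^p}\ge2^{-c_0\ell}$. Step 2 now gives (a).

*Step 5: duality.* Put $\eta=2^{-\delta\ell/2}$ and $K=\lfloor2^{\delta\ell}\rfloor$. Affine functions induce only finitely many sign patterns on the image of $\Phi$. Fix any distribution $\nu$ on these patterns, and draw $K$ independent samples.

A transversal that $\nu$ splits with probability above $\eta$ survives all samples with probability at most $e^{-\eta K}$. There are at most $60^{60\ell}$ transversals. So for large $\ell$, some choice of the samples splits every such transversal. By (a), some transversal is left unsplit, and $\nu$ must split it with probability at most $\eta$. Since $\nu$ was arbitrary, the minimax theorem gives (b). □

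The states of (1) need not have low degree, because of clipping. We restrict the input until they do.

Fix a length $n$ divisible by $6$ and a system (1). A *scheme of width $m$* consists of a binary word $u^*$ and binary words $B_r(g)$, for $1\le r\le m$ and $g\in G$, with $\pi(B_r(g))=g$. All lengths are divisible by $6$, and the length of $B_r(g)$ does not depend on $g$. A sequence of *letters* $(g_1,\dots,g_m)$ stands for the input prefix

$$u^*B_1(g_1)\cdots B_m(g_m),$$

whose length must be at most $n-6$. *Block $r$* consists of the steps during which $B_r(g_r)$ is read. The scheme is *$j$-tame* if each neuron $i\le j$ satisfies two conditions.

- **(T1)** Its mode at each step of block $r$ depends only on $g_r$.
- **(T2)** Either it is free at every step of every block for all letters, or it has a non-free step in every block for all letters.

Both conditions persist if we fix some initial letters, drop final blocks, or group consecutive blocks and keep one sequence of letters for each product.

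In a $j$-tame scheme, put $v=(1,z_1,\dots,z_j)^\top$. By (T1), each step of block $r$ multiplies $v$ by a lower triangular matrix that depends only on $g_r$. The diagonal entry of a neuron is $1$ if it is free and $0$ otherwise. By (T2), the diagonal of the matrix of a whole block does not depend on the letter. Each term in an entry of a product of such matrices contains at most $j$ off-diagonal factors. Consequently:

**(D)** Any run of consecutive blocks acts on $v$ by a matrix of degree at most $j$ in the letters of those blocks.

*Lemma 4:* There is $c_1>0$, depending only on $N$, such that the following holds for all large $n$. If $j<N$ and there is a $j$-tame scheme of width $m\ge(\log n)^2$, then there is a $(j+1)$-tame scheme of width $k=\lfloor c_1m^{1/3}\rfloor$.

*Proof:* Modes, walls and $\xi$ refer to neuron $j+1$, with origin of time $0$.

Suppose first that, for some $a\le m-k$ and some letters $g_1,\dots,g_a$, the neuron is free throughout the next $k$ blocks whatever their letters. Fixing $g_1,\dots,g_a$ and keeping these $k$ blocks proves the lemma. We may therefore assume the following.

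**(R)** After any $a\le m-k$ letters, some choice of the next $k$ letters causes a non-free step in their blocks.

We will use such steps to make the neuron forget its past, while keeping the product free to vary.

*Step 1: units.* Put $\ell=Ak^2$, where $A$ is a large integer depending only on $N$, and put $c_1=(3A+3)^{-1/3}$. Then $3k(\ell+k)\le m$, and $k^2\ge\log n$ for large $n$.

Divide the first $3k(\ell+k)$ blocks into $3k$ *units*. Unit $r$ has a *selection part* with letters $y_r\in G^\ell$, ending at time $\tau_r$, followed by a *reset part* with letters $w_r\in G^k$. Let $M_r(y_r)$ be the matrix of the selection part. By (D), Lemma 3 applies to $M_r$ with $d=N$ and $D=(N+1)^2$, after padding with zeros. Independently for each $r$, draw a transversal $Y_r$ from the distribution of Lemma 3(b).

Call a sequence $(y_1,w_1,\dots,y_{3k},w_{3k})$ *admissible* if $y_r\in Y_r$ for all $r$. The $w_r$ are arbitrary.

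*Step 2: later comparisons do not see the selections.* We claim that the transversals can be chosen with the following property.

**(S)** Take two admissible sequences, possibly equal, that agree up to time $\tau_r$. Take one wall for each, at steps $t,t'\ge\tau_r$ within the units. The sign of the difference of these walls does not change when the common selection $y_r$ is replaced by another member of $Y_r$.

In such a difference, the contributions to $F$ from steps before $\tau_r$ cancel. By (T1), what remains is a linear function of $v(\tau_r)$ whose coefficients depend only on later letters. Moreover, $v(\tau_r)$ is $M_r(y_r)$ applied to a vector that depends only on earlier letters. The difference is thus an affine function of $M_r(y_r)$, with coefficients independent of $y_r$.

Index a comparison by $r$, by the steps and sides of its two walls, and, for both sequences, by the reset words and the products $\pi(y_q)$ for $q\ne r$. There are at most

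$$3k\,(2n)^2\,60^{6k(k+1)}=2^{O(k^2)}$$

indices. Given an index and all $Y_q$ with $q\ne r$, the affine function is fixed. It splits $Y_r$ with probability at most $2^{-\delta Ak^2/2}$. For large $A$, a union bound proves the claim. Fix transversals satisfying (S).

*Step 3: common resets.* For $r=1,\dots,3k$ in turn, we choose a word $w_r$ and a set $Y'_r\subseteq Y_r$ of at least $30$ words. They will have the following properties whenever $y_q\in Y'_q$ for all $q\le r$ and the chosen reset words are used.

(i) The modes in unit $r$ depend only on $y_r$.

(ii) At one fixed step $t_r$ of the reset part, the mode is always high or is always low.

Suppose that the choices before $r$ have been made. Call a tuple in $Y'_1\times\dots\times Y'_{r-1}$ a *past*. We first show that, for each $y_r\in Y_r$ and each reset word, the modes in unit $r$ do not depend on the past.

This is trivial for $r=1$. For $r>1$, property (ii) says that $\xi(t_{r-1}+1)$ equals the wall of step $t_{r-1}$ on a fixed side. The modes in unit $r$ are therefore determined by comparisons between walls of steps $t\ge t_{r-1}\ge\tau_{r-1}$. Apply (S) to $y_1,\dots,y_{r-1}$, one at a time. It shows that these comparisons have the same outcomes for all pasts. So (i) will hold, and it suffices to arrange (ii) for one fixed past.

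Among all reset words $w$ and all steps $t$ of the reset part, choose $(w^+,t^+)$ to minimize $\mathrm{hi}_t$, and $(w^-,t^-)$ to maximize $\mathrm{lo}_t$. By (S), the same two pairs are extremal for every $y_r\in Y_r$. Denote the extremal values, which may depend on $y_r$, by $\mathrm{hi}^*$ and $\mathrm{lo}^*$.

Fix $y_r\in Y_r$. By (R), some reset word causes a non-free step. Until the first such step, $\xi$ keeps the value $\xi(\tau_r)$. Hence

$$\xi(\tau_r)\ge\mathrm{hi}^*\qquad\text{or}\qquad\xi(\tau_r)\le\mathrm{lo}^*.$$

In the first case, use the reset word $w^+$. All its upper walls are at least $\mathrm{hi}^*$, so (2) keeps $\xi\ge\mathrm{hi}^*$ throughout the reset part. The mode at step $t^+$ is therefore high. In the second case, symmetrically, $w^-$ makes the mode at step $t^-$ low.

One of the two cases holds for at least $30$ members of $Y_r$. Let these members form $Y'_r$, and let $(w_r,t_r)$ be the corresponding pair.

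*Step 4: recovering all letters.* Each unit now offers at least $30$ distinct products $\pi(y_r)\pi(w_r)$. Any three sets $U,V,W\subseteq G$ of size at least $30$ satisfy $UVW=G$. Indeed, if $|UV|>30$, then $UV$ meets $gW^{-1}$ for every $g$. Otherwise $|U|=|UV|=30$, and $Ug=UV$ for all $g\in V$. Then $U$ is invariant under right multiplication by the subgroup generated by $VV^{-1}$. This subgroup has at least $30$ elements, so it is $G$, which contradicts $|U|=30$.

Group the units in threes. In each triple, keep one choice of selections for each product in $G$. This gives a scheme of width $k$. It remains $j$-tame, and (i) and (ii) give (T1) and (T2) for neuron $j+1$. □

Lemmas 2, 3 and 4 together give the lower bound.

*Proposition 4:* If an Ev-RNN on an unlinked wiring with $N$ vertices decides $L_{A_5}$ in time $T$, then

$$T(n)\ge2^{\,c\,n^{\varepsilon}},\qquad\varepsilon=3^{-N},$$

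for all large $n$ divisible by $6$, where $c>0$ depends only on $N$.

*Proof:* Pass to the system of Lemma 1. The six-bit encodings give a $0$-tame scheme of width $n/6-1$. Applying Lemma 4 $N$ times gives an $N$-tame scheme of width $m=\Omega(n^{\varepsilon})$. Let $\tau\le n-6$ be the length of its prefixes. By (D), the state $z(\tau)$ has degree at most $N$ in the $m$ letters.

Every prefix of the scheme is undecided, because the last six input bits can encode any element of $G$. Fix a suffix of length $n-\tau$, and take the family of Lemma 2.

Suppose that $(T(n)+2)^C\le2^{\delta m}$. Then Lemma 3(a) gives a transversal whose states all lie in one cell. The corresponding $60$ inputs receive the same answer, although exactly one of them has product $1$. This contradiction shows that $(T(n)+2)^C>2^{\delta m}$. □

We collect Propositions 1, 3 and 4, together with Theorem 1(b), in the following statement.

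*Theorem 2:* Let $H$ be a wiring with $N$ vertices.

(a) If two distinct cycles of $H$ share a vertex, then the Ev-RNN[$\mathbb Q$]s on $H$ decide every language $L$ in time $O(s_L(n))$. In polynomial time they decide exactly **P/poly**.

(b) Otherwise, every Ev-RNN on $H$, even with unbounded real weights, needs time $2^{\Omega(n^{\varepsilon})}$, where $\varepsilon=3^{-N}$, to decide the regular language $L_{A_5}$ on lengths divisible by $6$. It needs time $2^{\Omega(n)}$ to decide $L_{\rm IP}$ on even lengths.

A linked wiring has at least two vertices and three arcs, and the example of Section III attains both numbers. This gives our last result.

*Theorem 3:* The following conditions on a wiring $H$ are equivalent.

1. $H$ is linked.
2. Some Ev-RNN on $H$ decides $L_{A_5}$ in polynomial time.
3. Every language in **P/poly** is decided in polynomial time by an Ev-RNN[$\mathbb Q$] on $H$.

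Among such wirings, the least number of hidden neurons is two, and the least number of synapses between hidden neurons is three.

## V. Conclusion

When all weights may evolve, the polynomial-time theorem of [3] holds on a wiring with two hidden neurons and three synapses among them, and on no smaller wiring. A wiring that supports one particular regular language in polynomial time already supports all of **P/poly**.

The results also separate three properties that appear together in [3]. Deciding *some* non-recursive language needs no cycle at all. One hidden neuron that delays $u_v$ lets the outputs detect the end of the input, and evolving output weights then decide any set of lengths. Deciding *every* language in exponential time is possible when the only cycles are self-loops. Deciding all of **P/poly** in polynomial time needs two cycles that meet.

Two questions remain open. First, we do not know whether $L_{A_5}$ requires time $2^{\Omega(n)}$ on unlinked wirings, as $L_{\rm IP}$ does. Our proof loses a cube root in the exponent for each neuron. Second, our construction lets many weights evolve, whereas that of [3] uses a single evolving bias. Theorem 2(b) also applies under that restriction, but we have not determined which linked wirings then remain sufficient.
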